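\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\hfill$\Box$\medskip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{A local limit theorem and asymptotic expansions for the self-intersection local times of one-dimensional random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the law of the $p$-fold self-intersection local time $L_n$ of a centered random walk on the line, for any $p\ge2$. We prove a local limit theorem when the steps generate $\Z$ and have finite variance. If they also have exponential tails, the point probabilities of $L_n$ admit an expansion in powers of $n^{-1/2}$ to every order, along each residue class of $n$ modulo the period of the walk. If the steps have an exponentially decaying density of bounded variation, such an expansion holds in total variation. For $p=2$ the first correction is a translation. We apply this, with $p=2$, to the walk attached to the integrated empirical process. At a single time $n$, the smallest mean error of a coupling of $L_n$ with its Brownian counterpart has exact order $n$. After an explicit linear centering it has exact order $\sqrt n$.

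\noindent\textbf{Key words:} Self-intersection local time; Local limit theorem; Edgeworth expansion; Rates of convergence; Polynomial method; Integrated empirical process.

\noindent\textbf{AMS Classifications:} primary: 60F05; 60J55; 60G50; secondary: 62E20; 62G30.
\end{abstract}

\section{Introduction}

Let $X,X_1,X_2,\dots$ be independent, identically distributed random variables with mean $0$ and variance $\sigma^2\in(0,\infty)$, and let $S_n=X_1+\dots+X_n$. With $I=[-1/2,1/2]$, the local time of the walk is
$$
\lambda(x,n):=\sum_{i=1}^n\one_I(S_i-x)\quad\text{for}\quad x\in\R .
$$
Its \emph{$p$-fold self-intersection local time} is
\begin{equation}\label{defL}
L_n^{(p)}:=\int_\R\binom{\lambda(x,n)}{p}dx
=\sum_{1\le i_1<\dots<i_p\le n}\big(1-\diam\{S_{i_1},\dots,S_{i_p}\}\big)_+ .
\end{equation}
For a walk on $\Z$, this is the number of sets of $p$ times at which the walk occupies the same site. We fix $p\ge2$ and write $L_n=L_n^{(p)}$. Let $\W$ be a Wiener process with variance $\sigma^2$ per unit time, and let $l(x,t)$ be its local time. Set
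$$
Y_n:=\frac{L_n}{n^{(p+1)/2}},\qquad A(t):=\frac1{p!}\int_\R l(x,t)^p\,dx,\qquad A:=A(1).
$$

The convergence in law of $Y_n$ to $A$ goes back, for lattice walks, to Kesten and Spitzer (1979) and Borodin (1981). Chen (2010) gives an account of the limit theorems and large deviations for these functionals. Variance bounds are in Deligiannidis and Utev (2015). Strong approximations are in Hu and Khoshnevisan (2010) and, for planar walks, in Bass and Rosen (2005).

Our starting point is the paper of Alvarez-Andrade, Bouzebda and Lachal (2015). They consider the walk with uniform steps on $I$, which represents the integrated empirical process, and ask how well $L_n^{(2)}$ is approximated by its Brownian analogue. Their Theorem~6.1 gives an almost sure error $n^{5/4+o(1)}$, uniformly over times up to $n$. It rests on the coupling of local times of Bass and Khoshnevisan (1993).

A coupling describes the law of $L_n$ only on scales larger than its error. Our aim is to determine this law on every scale and to every order. We first prove a local limit theorem for walks on $\Z$ with finite variance (Theorem~\ref{LLT}). For steps with exponential tails, we then obtain complete asymptotic expansions, pointwise on $\Z$ (Theorem~\ref{lattice}) and in total variation for densities of bounded variation (Theorem~\ref{TV}). For $p=2$ we compute the first correction (Theorem~\ref{first}). This gives the exact rates, at a single time, in the problem just described (Corollary~\ref{iep}). We have not found in the literature a local limit theorem for $L_n$, or any correction term to its limit law, even for the simple random walk.

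The proofs combine two arguments. The first bounds the characteristic function of $L_n$ at all frequencies, by reversing pieces of the path located in disjoint regions of space. It is a form of Weyl differencing, which G\"otze (1979) used for von Mises functionals. Local modifications of the path also appear in the local limit theorem of Castell et al.\ (2011) for random walks in random scenery.

The second argument turns expansions of the moments into an expansion of the law, through A.~A.~Markov's inequality for polynomials. This idea is borrowed from the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024) in random matrix theory; Magee, Puder and van Handel (2025) use it, as we do, with divergent expansions. To apply it we need expansions of the joint moments of all the $L_n^{(q)}$ that are uniform in the order of the moment. We also need a polynomial truncation of the local time, because the moment series of $A$ diverges for large $p$.

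Sections~\ref{secLLT} and~\ref{secexp} contain the general results, and Section~\ref{seciep} treats the integrated empirical process. All proofs are gathered in Section~\ref{secproofs}.

\section{Local limit theorem}\label{secLLT}

We always assume one of the following two conditions.
\begin{itemize}
\item[(L)] $X$ is integer valued, and its support generates the group $\Z$.
\item[(D)] $X$ has a density of bounded variation on $\R$.
\end{itemize}
The letters $c,C$ denote positive constants that depend only on $p$ and on the law of $X$. They may change from line to line.

\begin{theorem}\label{LLT}
Assume {\rm(L)}, and let $0<t_1<\dots<t_r$. The vector $(A(t_1),\dots,A(t_r))$ has a bounded $C^\infty$ density $f$, and
$$
\lim_{n\to\infty}\ \sup_{m\in\Z^r}\left|n^{r(p+1)/2}\,\PP\big\{(L_{\lfloor nt_1\rfloor},\dots,L_{\lfloor nt_r\rfloor})=m\big\}
-f\Big(\frac m{n^{(p+1)/2}}\Big)\right|=0 .
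$$
\end{theorem}

No moment beyond the second is needed. No congruence condition on $m$ appears, even for periodic walks. The theorem is a consequence of the following bound.

\begin{theorem}\label{decay}
Assume {\rm(L)} or {\rm(D)}. Let $0=n_0<n_1<\dots<n_r$ be integers. Let $\theta_1,\dots,\theta_r$ be real numbers, belonging to $[-\pi,\pi]$ in case {\rm(L)}. Then, for each $j$,
$$
\left|\E\exp\Big(i\sum_{k=1}^r\theta_k(L_{n_k}-L_{n_{k-1}})\Big)\right|
\le C\exp\Big(-c\big[(n_j-n_{j-1})\min(1,|\theta_j|^{2/(p+1)})\big]^{1/3}\Big).
$$
\end{theorem}

\section{Asymptotic expansions}\label{secexp}

Let $\varrho$ be the mass function of $X$ in case (L), and its density in case (D). We now add a tail condition.
\begin{itemize}
\item[(E)] $\varrho(x)\le Ce^{-c|x|}$ for all $x$.
\end{itemize}
In case (L), let $d$ be the period of the walk, that is, the greatest common divisor of the differences of points in the support of $X$. In case (D), let $d=1$.

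\begin{theorem}\label{lattice}
Assume {\rm(L)} and {\rm(E)}, and let $\cN$ be a residue class of positive integers modulo $d$. There are real Schwartz functions $f_0,f_1,\dots$ such that, for all $k\ge1$ and all $n\in\cN$,
$$
\sup_{m\in\Z}\left|n^{(p+1)/2}\,\PP\{L_n=m\}-\sum_{j=0}^{k-1}n^{-j/2}f_j\Big(\frac m{n^{(p+1)/2}}\Big)\right|\le\frac{(2k)^{Ck}}{n^{k/2}} .
$$
The function $f_0$ is the density of $A$, and $f_0,\dots,f_3$ do not depend on $\cN$.
\end{theorem}

If $k$ is taken to be a small power of $n$, the error is $O(\exp(-n^c))$.

\begin{theorem}\label{TV}
Assume {\rm(D)} and {\rm(E)}. There are real Schwartz functions $f_0,f_1,\dots$, with $f_0$ the density of $A$, such that for all $k\ge1$ and all integers $N\ge0$,
$$
\sup_\Phi\left|\E\,\Phi(Y_n)-\sum_{j=0}^{k-1}n^{-j/2}\int_\R\Phi(x)f_j(x)\,dx\right|=O(n^{-k/2}).
$$
The supremum is over all measurable $\Phi$ with $|\Phi(x)|\le(1+|x|)^N$.
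\end{theorem}

For the rest of this section, $p=2$. Let $\kappa_3,\kappa_4$ be the third and fourth cumulants of $X$. Put $v=0$ in case (L) and $v=1/6$ in case (D), and define
\begin{equation}\label{mubeta}
\mu:=\lim_{s\downarrow0}\bigg(\sum_{k\ge1}e^{-ks}\,\E(1-|S_k|)_+-\frac1{\sigma\sqrt{2s}}\bigg),
\qquad
\beta:=\frac{\kappa_4}{8\sigma^4}-\frac{5\kappa_3^2}{24\sigma^6}-\frac v{2\sigma^2}.
\end{equation}

\begin{theorem}\label{first}
Let $p=2$, and assume {\rm(E)} together with {\rm(L)} or {\rm(D)}. Then the limit $\mu$ exists, $f_1=-\mu f_0'$, and
\begin{equation}\label{mean}
\E L_n=\frac4{3\sigma\sqrt{2\pi}}\,n^{3/2}+\mu n-\frac{4\beta}{\sigma\sqrt{2\pi}}\,\sqrt n+O(1).
\end{equation}
\end{theorem}

Thus the term of order $n^{-1/2}$ is removed by a deterministic centering, even when the steps are skewed. Set
$$
Z_n:=\frac{L_n-\mu n}{n^{3/2}},\qquad G(x):=\int_{-\infty}^xf_2(y)\,dy-\frac{\mu^2}2f_0'(x).
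$$
Below, each infimum is taken, for the given $n$, over all couplings of the walk with $\W$.

\begin{corollary}\label{rates}
Under the assumptions of Theorem~\ref{first},
\begin{align*}
\sup_x|\PP\{Y_n\le x\}-\PP\{A\le x\}|&=|\mu|\,\|f_0\|_\infty\,n^{-1/2}+O(n^{-1}),\\
\sup_x|\PP\{Z_n\le x\}-\PP\{A\le x\}|&=\|G\|_\infty\,n^{-1}+O(n^{-3/2}),\\
\inf\E|L_n-A(n)|&=|\mu|\,n+O(\sqrt n),\\
\inf\E|L_n-\mu n-A(n)|&=\|G\|_1\sqrt n+O(1).
\end{align*}
In case {\rm(D)} we also have
$$
\inf\PP\{L_n-\mu n\ne A(n)\}=\tfrac12\|G'\|_1\,n^{-1}+O(n^{-3/2}).
$$
Moreover $\int G=4\beta/(\sigma\sqrt{2\pi})$, so that $G\not\equiv0$ whenever $\beta\ne0$.
\end{corollary}

\begin{remark}\rm
For the simple random walk, the series in (\ref{mubeta}) equals $(1-e^{-2s})^{-1/2}-1$. Hence $\mu=-1$. Also $\beta=-1/4$, so the four rates are exact.
\end{remark}

\section{Application to the integrated empirical process}\label{seciep}

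Let $\mathbb U_n$ be the empirical distribution function of independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. As noted by Henze and Nikitin (2002), the integrated empirical process at its endpoint is a normalized random walk:
$$
S_n=n\int_0^1(\mathbb U_n(u)-u)\,du=\sum_{i=1}^n\Big(\frac12-U_i\Big).
$$
The steps satisfy (D) and (E), and their characteristic function is $\chi(\xi)=\sin(\xi/2)/(\xi/2)$. For $p=2$, our $L_n$ is the variable denoted by $L_n(1)$ in Alvarez-Andrade et al.\ (2015). Since $\sigma^2=1/12$, its Brownian counterpart is $A(n)=\sqrt3\int l_0(x,n)^2dx$, where $l_0$ is the local time of a standard Wiener process. Their Theorem~6.1 should be read with this normalization.

\begin{corollary}\label{iep}
For this walk and $p=2$,
$$
\mu=\frac1{2\pi}\int_\R\Big(\frac{\chi(\xi)^3}{1-\chi(\xi)}-\frac{24}{\xi^2}\Big)d\xi<0 .
$$
There are finite constants $K_1\ge\frac{23}5\sqrt{6/\pi}$ and $K_2>0$ such that, as $n\to\infty$,
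\begin{gather*}
\inf\E|L_n-A(n)|\sim|\mu|\,n,\qquad
\inf\E|L_n-\mu n-A(n)|\sim K_1\sqrt n,\\
\inf\PP\{L_n-\mu n\ne A(n)\}\sim K_2/n .
\end{gather*}
\end{corollary}

\begin{remark}\rm
These statements concern one time $n$, and the optimal couplings depend on $n$. We do not determine the best almost sure rate for the whole process $(L_k)_{k\le n}$.
\end{remark}

\section{Mathematical developments}\label{secproofs}

Throughout, $\eps=n^{-1/2}$, $\chi(\xi)=\E e^{i\xi X}$ and $\varphi_n(t)=\E e^{itY_n}$. The normalized local time $\Lambda_n(x):=\eps\lambda(x/\eps,n)$ is a probability density. For a function $\phi=\phi(y)$ on $[0,\infty)$, we write
$$
\langle\phi\rangle:=\int_\R\phi(\Lambda_n(x))\,\Lambda_n(x)\,dx .
$$
With this notation,
\begin{equation}\label{YH}
Y_n=\langle H\rangle,\qquad\text{where}\quad H(y):=\frac{(y-\eps)(y-2\eps)\cdots(y-(p-1)\eps)}{p!}.
\end{equation}
We use the classical concentration inequality (Petrov, 1975, Chapter~III)
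\begin{equation}\label{conc}
\sup_x\PP\{S_k\in x+I\}\le Ck^{-1/2}.
\end{equation}

\subsection{Two preliminary lemmas}

The following facts are standard, and need only (L) or (D).

\begin{lemma}\label{tails}
For all $n,k\ge1$, $\E\langle y^k\rangle\le(Ck)^{k/2}$. Consequently $\E\langle e^{c_0y^2}\rangle\le C$ for some $c_0>0$.
\end{lemma}

\noindent\emph{Proof.} Let $q=k+1$. The Markov property, (\ref{conc}) and Dirichlet's integral give
$$
\E L_n^{(q)}\le n\sum_{j_1+\dots+j_k\le n}\ \prod_{a=1}^kCj_a^{-1/2}\le\frac{n\,(C\sqrt n)^k}{\Gamma(1+k/2)} .
$$
If $\lambda\ge2q$, then $\lambda^q\le2^qq!\binom\lambda q$. If $\lambda\le\min(2q,n)$, then $\lambda^q\le\lambda(2qn)^{k/2}$. Hence $\E\int\lambda(x,n)^qdx\le n(Ckn)^{k/2}$, which is the first claim. The second follows by expanding the exponential.\fin

\begin{lemma}\label{weak}
For $2\le q<\infty$, the pair $(\eps S_n,\Lambda_n)$ converges in law to $(\W(1),l(\cdot,1))$ in $\R\times L^q(\R)$.
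\end{lemma}

\noindent\emph{Proof.} The Fourier transform of $\Lambda_n$ is
$$
\widehat\Lambda_n(\xi)=\frac{\sin(\eps\xi/2)}{\eps\xi/2}\cdot\frac1n\sum_{j=1}^ne^{i\eps\xi S_j}.
$$
By Donsker's theorem it converges in law, jointly with $\eps S_n$, in the uniform norm on each bounded interval. Summing geometric series gives $\E|\sum_{j\le n}e^{i\xi S_j}|^2\le6n/|1-\chi(\xi)|$. In both cases (L) and (D), $|1-\chi(\xi)|\ge c\sin^2(\xi/2)$. Therefore $\E|\widehat\Lambda_n(\xi)|^2\le C/\xi^2$, and Plancherel's theorem gives the result for $q=2$. The general case follows by interpolation, since $\|\Lambda_n\|_{2q}$ is tight by Lemma~\ref{tails}.\fin

\subsection{Proof of Theorem~\ref{decay}}

Write $\theta=\theta_j$. We may assume that $\theta\ne0$.

\medskip\noindent\emph{Step 1: reversals.} Consider a block of $m$ steps and $p$ disjoint intervals of indices $J_1,\dots,J_p\subset\{1,\dots,m\}$. For $e\in\{0,1\}^p$, reverse the order of the steps in each $J_a$ with $e_a=1$. This defines an action of the group $(\Z/2\Z)^p$ that preserves the law of the block and its sum.

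The reversal of $J_a$ moves only positions with index in $J_a$. It adds to the local time a function $D_a$ that does not depend on the other reversals. So $e$ adds $\sum_ae_aD_a$ to the local time. Put
$$
\Delta:=\int_\R D_1(x)\cdots D_p(x)\,dx .
$$
The polynomial $\binom yp$ has degree $p$ and leading coefficient $1/p!$. Hence, for any local time $\lambda_0$,
\begin{equation}\label{weyl}
\sum_{e\in\{0,1\}^p}(-1)^{p-\sum e_a}\int_\R\binom{\lambda_0(x)+\sum_ae_aD_a(x)}p\,dx=\Delta .
\end{equation}
Let $w$ be the largest distance from its starting point reached by any of the $2^p$ versions of the block. Call the block \emph{good} if
$$
|e^{i\theta\Delta}-1|\ge c_1\quad\text{and}\quad w\le C_1\sqrt m .
$$
A reversal changes only the sign of $\Delta$, so goodness is invariant under reversals.

\medskip\noindent\emph{Step 2: good blocks exist.} We show that there are $c_1,C_1$ such that, for each $\theta$, one can choose
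$$
m\le C\max(1,|\theta|^{-2/(p+1)})
$$
and $J_1,\dots,J_p$ so that the block is good with probability at least $c_1$.

\emph{Small $\theta$.} Take $m=pk$, and let the $J_a$ be consecutive intervals of length $k$. Apply Lemma~\ref{weak} to the $p$ independent pieces. As $k\to\infty$, the variable $k^{-(p+1)/2}\Delta$ converges in law to $\Delta_\infty=\int\prod_aD_a^\infty$. Here
$$
D_a^\infty(x)=l_a(x)-l_a\big(\W(a-1)+\W(a)-x\big),
$$
and $l_a$ is the local time of $\W$ over $[a-1,a]$.

We claim that $\PP\{\Delta_\infty\ne0\}>0$. Let $\Phi$ be continuous with compact support, with $\Phi(x_0)\ne0$ for some $x_0$. Then
$$
\int\Phi D_a^\infty=\int_{a-1}^a\Big[\Phi(\W(s))-\Phi\big(\W(a-1)+\W(a)-\W(s)\big)\Big]ds
$$
is a continuous functional of the path. It is close to $\Phi(x_0)$ for a path that goes quickly to $x_0$, stays there, and at the very end goes quickly to a distant point. So, given the path up to time $a-1$, it is nonzero with positive probability. In that event $\Phi D_a^\infty\not\equiv0$. Taking $a=1$ shows that $D_1^\infty\not\equiv0$ with positive probability. Taking $\Phi=D_1^\infty\cdots D_{a-1}^\infty$ for $a=2,\dots,p$ then proves the claim.

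Choose $b>0$ with $\PP\{e^{ib\Delta_\infty}\ne1\}>0$, and let $k=\lceil(b/|\theta|)^{2/(p+1)}\rceil$. As $\theta\to0$, the variable $|\theta|\Delta$ converges in law to $b\Delta_\infty$, and $w/\sqrt m$ is tight. This settles the range $|\theta|\le\theta_0$, for some $\theta_0>0$.

For $|\theta|>\theta_0$ we take each $J_a$ of length two. If its steps are $\xi_a,\xi_a'$ and it starts from the position $y_a$, then
$$
D_a=\one_{I+y_a+\xi_a'}-\one_{I+y_a+\xi_a}.
$$
We put $J_1$ at the beginning of the block, so that $y_1=0$.

\emph{Case {\rm(L)}, $\theta_0<|\theta|\le\pi$.} The support of $X$ contains points of both signs and generates $\Z$. Hence every integer is a sum of possible steps. Fix two possible steps $\xi\ne\xi'$. There is thus a finite path of positive probability with $(\xi_a,\xi_a')=(\xi,\xi')$ for all $a$ and $y_2=\dots=y_p=\xi-\xi'$. For this path $\prod_aD_a=-\one_{I+\xi}$ almost everywhere. So $\Delta=-1$, which suffices.

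\emph{Case {\rm(D)}, $|\theta|>\theta_0$.} Separate consecutive $J_a$ by $k$ steps. Condition on the $\xi_a,\xi_a'$, on an event of positive probability where they are bounded by a constant and $\xi_a\ne\xi_a'$. As a function of $(y_2,\dots,y_p)$, the quantity $\Delta$ is continuous, piecewise affine, and supported in a fixed box. It is not identically zero. Indeed, the convolution of two nonzero compactly supported functions is nonzero, so we can choose $y_2,\dots,y_p$ in turn with $\int D_1\cdots D_a\ne0$ for $a=2,\dots,p$.

By the classical local limit theorem for bounded densities, $(y_2,\dots,y_p)$ has a positive density on this box if $k$ is a large constant. So, for $C_1$ large, the measure $\PP\{\Delta\in\cdot\,,\ w\le C_1\sqrt m\}$ dominates a nonzero absolutely continuous measure $Q$. By continuity and the Riemann--Lebesgue lemma,
$$
\inf_{|\theta|\ge\theta_0}\int|e^{i\theta x}-1|^2\,Q(dx)>0 .
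$$
This suffices.

\medskip\noindent\emph{Step 3: many separated good blocks.} Cut $(n_{j-1},n_j]$ into $N=\lfloor(n_j-n_{j-1})/m\rfloor$ blocks and a remainder. Let $K=\lfloor c_2N^{1/3}\rfloor$, with $c_2$ small. If $K=0$ the theorem is trivial.

Arrange the blocks in groups of $C_2K^2+1$ consecutive ones, and examine the groups in order. Select the last block of a group if it is good and starts at distance more than $2C_1\sqrt m+1$ from the starting points of all blocks already selected. Stop once $K$ blocks are selected.

Given the earlier groups, (\ref{conc}) shows that the distance condition fails with probability at most
$$
\frac{CK\sqrt m}{\sqrt{C_2K^2m}}\le\frac12,
$$
if the integer $C_2$ is large. Goodness is independent of the past. So each group examined succeeds with conditional probability at least $c_1/2$. For $c_2$ small there are at least $4K/c_1$ groups. Hence $K$ blocks are selected, except on an event of probability at most $e^{-cK}$.

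\medskip\noindent\emph{Step 4: averaging.} Let $\Psi=\sum_k\theta_k(L_{n_k}-L_{n_{k-1}})$. Averaging $e^{i\Psi}$ over all reversals in all $N$ blocks does not change its expectation. The selection is invariant under these reversals.

Suppose that $K$ blocks are selected, and fix the reversals in the other blocks. The changes of local time produced by different selected blocks have disjoint supports. By (\ref{defL}), $\Psi$ is therefore a constant plus a sum of $K$ functions, each depending on the vector $e$ of one block. So the average is, in modulus, a product of $K$ means $\bar z=2^{-p}\sum_ez_e$ of complex numbers of modulus one.

A selected block affects $L_{n_k}$ only for $k\ge j$. By (\ref{weyl}), its alternating sum is $\Delta$ for each such $k$. Hence the alternating product of the $z_e$ is $e^{i\theta\Delta}$, and
$$
c_1\le|e^{i\theta\Delta}-1|\le2^{p-1}\max_{e,e'}|z_e-z_{e'}| .
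$$
Since $1-|\bar z|^2=2^{-2p-1}\sum_{e,e'}|z_e-z_{e'}|^2$, we get $|\bar z|\le1-c$. Thus $|\E e^{i\Psi}|\le e^{-cK}+(1-c)^K$, which proves the theorem.\fin

In particular, with $\gamma=2/(3p+3)$,
\begin{equation}\label{phidecay}
|\varphi_n(t)|\le Ce^{-c|t|^\gamma}\quad\text{for}\quad|t|\le\pi n^{(p+1)/2}.
\end{equation}
In case (D) we also have
\begin{equation}\label{cramer}
|\varphi_n(t)|\le Ce^{-cn^{1/3}}\quad\text{for}\quad|t|\ge n^{(p+1)/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{LLT}}

Let $n_j=\lfloor nt_j\rfloor$. Apply Lemma~\ref{weak} to the independent pieces of the walk between these times, and use (\ref{YH}). The vector $n^{-(p+1)/2}(L_{n_j}-L_{n_{j-1}})_{j\le r}$ converges in law to the corresponding vector of increments of $A(\cdot)$.

By Theorem~\ref{decay}, for large $n$ its characteristic function at $\xi$ is at most $Ce^{-c'|\xi|^\gamma}$ on the cube $\max_j|\xi_j|\le\pi n^{(p+1)/2}$. Here $c'>0$ depends on the $t_j$. The limiting characteristic function satisfies the same bound on $\R^r$, so the limit law has a bounded $C^\infty$ density. Fourier inversion on $\Z^r$ and dominated convergence give the local limit theorem for the increments. Passing to partial sums is a linear bijection of $\Z^r$ of determinant one.\fin

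\subsection{Expansion of the moments}

From now on (E) is assumed, and $\cN$ is a residue class modulo $d$. In case (L), integrals over positions of the walk are sums over $\Z$. Let
$$
g_z(x):=\sum_{k\ge1}z^k\varrho^{*k}(x)\quad(|z|<1),\qquad M(\theta):=\E e^{\theta X}.
$$
Let $\nu(u)=\nu_1u+\nu_2u^2+\nu_3u^3+\cdots$, with $\nu_1=\sqrt2/\sigma$, be the analytic solution near $0$ of $\log M(\nu(u))=u^2$.

\begin{lemma}\label{green}
There are $u_0,\eta,\eta_1\in(0,1)$ with the following properties.

{\rm(a)} For $z=e^{-u^2}$ with $0<u\le u_0$,
\begin{equation}\label{gdec}
g_z(x)=\frac{\nu'(\pm u)}{2u}\,e^{-\nu(\pm u)x}+h_u(x),
\end{equation}
where the sign is $+$ for $x\ge0$ and $-$ for $x<0$. The remainder $h_u(x)$ is even and analytic in the complex disc $|u|\le u_0$, and there $|h_u(x)|\le Ce^{-\eta|x|}$.

{\rm(b)} If $\zeta^d=1$, then $g_{\zeta z}(x)=\tilde\zeta^{\,x}g_z(x)$ for a $d$-th root of unity $\tilde\zeta$.

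{\rm(c)} Let $s_\ell=2\pi i\ell/d$ for $\ell\in\Z$. The map $s\mapsto g_{e^{-s}}\in L^1$ extends analytically to
$$
\Omega:=\big\{s:\ \mathrm{Re}\,s\ge-\eta_1,\ s\ne s_\ell\text{ and }|\arg(s-s_\ell)|\le2\pi/3\text{ for all }\ell\big\},
$$
and there $\|g_{e^{-s}}\|_1\le C(1+\max_\ell|s-s_\ell|^{-1})$.
\end{lemma}

\noindent\emph{Proof.} Fourier inversion gives
\begin{equation}\label{ginv}
g_z(x)=z\varrho(x)+\frac1{2\pi i}\int e^{-\theta x}\,\frac{z^2M(\theta)^2}{1-zM(\theta)}\,d\theta .
\end{equation}
The integral is along the imaginary axis in case (D), and along one period of it in case (L). In case (D), $M$ is square integrable on the vertical lines of a strip around this axis, and tends to zero at infinity uniformly in the strip.

(a) For small $\eta$, the only zero of $1-M$ in $|\mathrm{Re}\,\theta|\le\eta$ is the double zero at the origin (modulo $2\pi i$ in case (L)). By Rouch\'e's theorem, for small $|u|$ the zeros of $1-zM$ in this strip are $\nu(u)$ and $\nu(-u)$. Move the contour to $\mathrm{Re}\,\theta=\pm\eta$, according to the sign of $x$. Since $(\log M)'(\nu(u))=2u/\nu'(u)$, the residue gives the first term of (\ref{gdec}). The shifted integral and $z\varrho(x)$ form $h_u(x)$.

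(b) In case (L), the support of $X$ lies in $a+d\Z$ for some $a$ coprime to $d$. So $\varrho^{*k}(x)\ne0$ implies $x\equiv ka\pmod d$. Choose $\tilde\zeta$ with $\tilde\zeta^a=\zeta$.

(c) For small $|u|$ with $|\arg u|\le\pi/3$, we have $\pm\mathrm{Re}\,\nu(\pm u)\ge c|u|$. So (a) and (b) give the extension and the bound near each $s_\ell$. Suppose now that $z$ is in the closed unit disc and away from the $d$-th roots of unity. Then $|1-zM(\theta)|\ge c$ for imaginary $\theta$. This persists in a small neighborhood of these $z$ and in a thin strip of $\theta$. Shifting the contour in (\ref{ginv}) then bounds $g_z(x)$ by $Ce^{-c|x|}$.\fin

The next lemma is uniform in the number and the orders of the factors. Its last step is the singularity analysis of Flajolet and Odlyzko (1990), with explicit constants.

\begin{lemma}\label{moments}
Let $p_1,\dots,p_r\ge2$ and $D=p_1+\dots+p_r$. There are numbers $m_0,m_1,\dots$ such that, for all integers $J\ge D$ and all $n\in\cN$ with $n\ge J^C$,
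$$
\bigg|\E\prod_{\alpha=1}^r\big(\eps^{p_\alpha+1}L_n^{(p_\alpha)}\big)-\sum_{j<J}m_j\eps^j\bigg|\le(J^C\eps)^J .
$$
The constant $C$ depends only on the law of $X$. The numbers $m_0,\dots,m_3$ do not depend on $\cN$.
\end{lemma}

\noindent\emph{Proof. Step 1: the generating function.} Let $E_n=\E\prod_\alpha L_n^{(p_\alpha)}$ and $F(s)=\sum_nE_ne^{-ns}$. Expand the product by (\ref{defL}), and list in increasing order the $q\le D$ distinct times that occur. With $z=e^{-s}$, we obtain
\begin{equation}\label{F}
F(s)=\frac z{(1-z)^2}\sum_{\mathcal B}\int\prod_{\alpha=1}^r\big(1-\diam\{x_a:a\in B_\alpha\}\big)_+\ \prod_{a=1}^{q-1}g_z(x_{a+1}-x_a)\,dx_2\cdots dx_q .
\end{equation}
Here $x_1=0$. The sum is over $q\le D$ and over the families $\mathcal B=(B_1,\dots,B_r)$ of sets with $|B_\alpha|=p_\alpha$ and $\bigcup B_\alpha=\{1,\dots,q\}$. There are at most $D^{D+1}$ terms, and each integral is at most $\|g_z\|_1^{q-1}$ in modulus.

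Let $\delta=c/D$, with $c$ small. By Lemma~\ref{green}(c), $F$ extends analytically to $\Omega$, and
\begin{equation}\label{Fout}
|F(s)|\le D^{CD}\quad\text{for } s\in\Omega\text{ with }\min_\ell|s-s_\ell|\ge\delta^2/4 .
\end{equation}

\medskip\noindent\emph{Step 2: the singularities are poles in $u$.} We claim that $u\mapsto F(s_\ell+u^2)$ extends from positive $u$ to a meromorphic function on $|u|\le\delta$. We also claim that its only pole is at $0$, and that it is bounded by $D^{CD}$ on $|u|=\delta$.

Split each integral in (\ref{F}) according to the order of $x_1,\dots,x_q$ on the line, with ties broken by increasing index. This fixes the sign in (\ref{gdec}) for each \emph{link} $x_a\to x_{a+1}$. Take as variables the $q-1$ gaps $w_b$ between neighboring points. They range independently over $[0,\infty)$ in case (D), and over $\{0,1,\dots\}$ or $\{1,2,\dots\}$ in case (L).

For each link, choose one of the two terms of (\ref{gdec}). In all, this produces at most $D^{CD}$ integrals. In each of them, the chosen exponentials and the roots of unity from Lemma~\ref{green}(b) combine into
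$$
\prod_b\big(\zeta_be^{-\omega_b(u)}\big)^{w_b},\qquad\omega_b(u)=k_b^+\nu(u)-k_b^-\nu(-u),\qquad\zeta_b^d=1 .
$$
Here $k_b^+$ and $k_b^-$ count the links of exponential type that cross gap $b$ upwards and downwards. Uniformly in these numbers,
\begin{equation}\label{omega}
\omega_b(u)=(k_b^++k_b^-)\,\nu_1u\,(1+O(u)).
\end{equation}
By the choice of $\delta$, we have $|\omega_b(u)|\le\min(\eta/2,1/d)$ for $|u|\le\delta$.

Call a gap \emph{free} if no link of type $h$ crosses it and no set $B_\alpha$ has points on both sides of it. The rest of the integrand does not depend on a free gap. Integration over it therefore gives a factor $1/\omega_b$ in case (D). In case (L) it gives $(1-\zeta_be^{-\omega_b})^{-1}$, possibly multiplied by $\zeta_be^{-\omega_b}$. Every gap is crossed by some link, so $k_b^++k_b^-\ge1$ for a free gap. By (\ref{omega}), the factor is analytic and bounded by $C/|u|$ for $0<|u|\le\delta$.

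The product of the factors $h_u$ and of the factors $(1-\diam)_+$ is at most $C^D\exp(-\eta\sum w_b)$, where the sum is over the gaps that are not free. The integral over these gaps is thus analytic in $|u|\le\delta$ and bounded by $C^D$. What remains are the factors $\nu'(\pm u)/(2u)$ and the prefactor in (\ref{F}). This proves the claim.

Let $w=D+r$. Lemma~\ref{tails}, with the inequalities of H\"older and Jensen, gives $E_n=O(n^{w/2})$. Hence $|F(s_\ell+u^2)|\le F(u^2)=O(u^{-w-2})$ as $u\downarrow0$. By Cauchy's estimates,
\begin{equation}\label{laurent}
F(s_\ell+u^2)=\sum_{j\ge0}b_{\ell,j}\,u^{j-w-2},\qquad|b_{\ell,j}|\le D^{CD}\delta^{-j}.
\end{equation}
The sum over $\mathcal B$ in (\ref{F}) is a power series in $z$ with nonnegative coefficients. The prefactor has a pole of order four in $u$ for $\ell=0$, and is bounded for $0<\ell<d$. Therefore $b_{\ell,j}=0$ when $0<\ell<d$ and $j\le3$.

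\medskip\noindent\emph{Step 3: extracting $E_n$.} We have $E_n=\frac1{2\pi i}\int e^{ns}F(s)\,ds$, over one period of a vertical line in the right half-plane. Deform the contour to the boundary of $\Omega$, passing to the right of each $s_\ell$ along an arc of radius $1/n\le\delta^2/4$. By (\ref{Fout}), the part outside the discs $|s-s_\ell|\le\delta^2/4$ contributes at most
$$
D^{CD}e^{-n\delta^2/8}\le(J^C\eps)^J .
$$

Inside each disc, keep the terms $j<J$ of (\ref{laurent}). For these terms, extend the two rays to infinity. The omitted terms for $|u|\le\delta/2$, and the retained terms for $|u|\ge\delta/2$, both have sum at most $D^{CD}(2/\delta)^J|u|^{J-w-2}$ in modulus. On the extended contour,
$$
\int|e^{ns}|\,|s-s_\ell|^{(J-w-2)/2}\,|ds|\le(CJ)^Jn^{(w-J)/2}.
$$
Hankel's formula $\frac1{2\pi i}\int e^{ns}s^{-a}ds=n^{a-1}/\Gamma(a)$ evaluates the retained terms. Multiplying by $\eps^w$ proves the lemma, with
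\begin{equation}\label{mj}
m_j=\frac1{\Gamma(1+(w-j)/2)}\sum_{\ell=0}^{d-1}e^{ns_\ell}\,b_{\ell,j}\qquad(n\in\cN).
\end{equation}
\fin

\subsection{From the moments to the characteristic function}

\begin{lemma}\label{approx}
There are constants $a\ge1$ and $R_*$ such that the following holds. For each integer $R\ge R_*$ there is a polynomial $P_R(t,\eps)$, of degree at most $R^a$ in each variable, with
$$
|\varphi_n(t)-P_R(t,n^{-1/2})|\le e^{-R}\quad\text{for}\quad|t|\le R,\ n\in\cN,\ n\ge R^{4a}.
$$
The coefficients of $\eps^0,\dots,\eps^3$ in $P_R$ do not depend on $\cN$.
\end{lemma}

\noindent\emph{Proof.} Let $R$ be large, $K=R^{2p+2}$ and $T=R^{2p+3}$. We truncate the function $H$ of (\ref{YH}) by the polynomial
$$
B(y):=\sum_{k\le R^2}\binom Tk\Big(\frac yT\Big)^k\Big(1-\frac yT\Big)^{T-k}.
$$
On $[0,T]$ this is a binomial probability. The usual tail bounds give
$$
0\le1-B(y)\le(e/R)^{R^2}\ \text{ on }[0,R],\qquad
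0\le B(y)\le\min(1,e^{R^2-y/2})\ \text{ on }[0,T].
$$
For $y\ge T$ we have $|B(y)|\le(2y/T)^T\le e^{2y}$. Also $|H(y)|\le(1+y)^{p-1}$. Hence $|HB|\le R^{2p}$ on $[0,T]$, while $|H|$ and $|HB|$ are at most $e^{3y}$ on $[R,\infty)$.

By Lemma~\ref{tails}, it follows that
$$
\E\,|Y_n-\langle HB\rangle|\le Ce^{-cR^2}.
$$
Since $3K\le c_0T$, Jensen's inequality and the same lemma give
$$
\E\,|\langle HB\rangle|^K\le R^{2pK}+\E\langle e^{3Ky}\one_{\{y>T\}}\rangle\le2R^{2pK}.
$$
So, for $|t|\le R$, Taylor's formula yields
\begin{equation}\label{taylor}
\bigg|\varphi_n(t)-\sum_{r<K}\frac{(it)^r}{r!}\,\E\big[\langle HB\rangle^r\big]\bigg|\le CRe^{-cR^2}+2(e/R)^K\le\tfrac12e^{-R}.
\end{equation}

Now $HB$ is a polynomial in $(y,\eps)$ of degree less than $T+p$. The absolute values of its coefficients have sum at most $(1+2/T)^T\le e^2$. Moreover,
$$
\langle y^{k-1}\rangle=\sum_{j=1}^ks_{k,j}\,\eps^{k-j}\,\big(\eps^{j+1}L_n^{(j)}\big),
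$$
where $s_{k,j}$ is the number of surjections from $k$ points onto $j$ points. We have $\sum_js_{k,j}\le k^k$ and $\eps^2L_n^{(1)}=1$.

Let $J=K(T+p)$. The sum in (\ref{taylor}) is thus a linear combination of the constant $1$ and of expectations as in Lemma~\ref{moments} with $D\le J$. The coefficients are polynomials in $(t,\eps)$ of degree at most $2J$ in each variable. For $|t|\le R$, their moduli have sum at most $J^{CJ}$. Replace each expectation by its expansion of length $J$, and call the result $P_R$. The error is at most $(J^C\eps)^J$. This is less than $\frac12e^{-R}$ for $n\ge R^{4a}$, if $a$ is large.\fin

The direct bound on the coefficients of $P_R$ is enormous. The polynomial method replaces it by a bound that uses only the size of $\varphi_n$. We write $[\eps^j]P$ for the coefficient of $\eps^j$ in $P$.

\begin{lemma}\label{markov}
Let $(u_n)_{n\in\cN}$ be complex numbers, let $a\ge1$, and let $R_0$ be a positive integer with $R_0^{2a}\ge2d$. Suppose that $|u_n|\le U$ for $n\ge R_0^{4a}$. Suppose also that for each integer $R\ge R_0$ there is a polynomial $P_R$ of degree at most $R^a$ with
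$$
|u_n-P_R(n^{-1/2})|\le e^{-R}\quad\text{for}\quad n\ge R^{4a}.
$$
Put $U_{R_0}=U+e^{-R_0}$ and $U_R=4e^{-R}$ for $R>R_0$, and let
$$
V_k:=\sum_{R\ge R_0}U_R\,(2R^{4a})^k .
$$
Then the limits $a_j=\lim_{R\to\infty}[\eps^j]P_R$ exist and $|a_j|\le2V_j$. For every $k\ge1$ and every $n\in\cN$ with $|u_n|\le U$,
$$
\Big|u_n-\sum_{j<k}a_jn^{-j/2}\Big|\le8V_k\,n^{-k/2}.
$$
\end{lemma}

\noindent\emph{Proof.} Markov's inequality states that a polynomial $Q$ of degree at most $N$ satisfies $\|Q'\|\le2N^2\|Q\|/\ell$, in the supremum norm of an interval of length $\ell$.

Let $Q_{R_0}=P_{R_0}$, and $Q_R=P_R-P_{R-1}$ for $R>R_0$. Then $|Q_R|\le U_R$ at the points $n^{-1/2}$ with $n\in\cN$ and $n\ge R^{4a}$. Every point of $[0,R^{-2a}]$ is within $\frac d2R^{-6a}$ of one of these. On this interval $\|Q_R'\|\le2R^{4a}\|Q_R\|$, and so
$$
\|Q_R\|\le U_R+dR^{-2a}\|Q_R\|\le U_R+\tfrac12\|Q_R\| .
$$
Iterating Markov's inequality gives
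\begin{equation}\label{derivs}
\sup_{[0,R^{-2a}]}|Q_R^{(j)}|\le2U_R\,(2R^{4a})^j\qquad(j\ge0).
\end{equation}
Hence $a_j=\sum_R[\eps^j]Q_R$ converges, and $|a_j|\le2V_j$.

Fix $n$, and let $T_R=\sum_{j<k}\eps^j\,[\eps^j]Q_R$ with $\eps=n^{-1/2}$. If $R^{4a}\le n$, Taylor's formula and (\ref{derivs}) give $|Q_R(\eps)-T_R|\le2U_R(2R^{4a}\eps)^k$. If $R^{4a}>n$, then $2R^{4a}\eps\ge1$, and (\ref{derivs}) gives $|T_R|\le2eU_R(2R^{4a}\eps)^k$.

Finally, let $R_1$ be the smallest integer $R\ge R_0$ with $R^{4a}>n$. Then
$$
\Big|u_n-\sum_{R_0\le R<R_1}Q_R(\eps)\Big|\le U_{R_1}\le U_{R_1}(2R_1^{4a}\eps)^k .
$$
Adding these bounds proves the lemma.\fin

Apply this to $u_n=\varphi_n(t)$, with the polynomials of Lemma~\ref{approx}. We take $R_0=\lceil\max(R_*,2d,|t|)\rceil$, and $U=Ce^{-c|t|^\gamma}$ as in (\ref{phidecay}). Then $V_k\le C_ke^{-c|t|^\gamma}$, where $C_k=(k+2)^{C(k+1)}$. We obtain functions $a_j(t)$ such that $|a_j(t)|\le C_je^{-c|t|^\gamma}$ on $\R$ and
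\begin{equation}\label{key}
\Big|\varphi_n(t)-\sum_{j<k}a_j(t)\,\eps^j\Big|\le C_k\,\eps^k\,e^{-c|t|^\gamma}
\quad\text{for}\quad n\in\cN,\ |t|\le\pi n^{(p+1)/2}.
\end{equation}

Let us check that the $a_j$ are Schwartz functions. By (\ref{derivs}), the polynomial $[\eps^j](P_R-P_{R-1})$ in $t$ is bounded by $8e^{-R}(2R^{4a})^j$ on $|t|\le R-1$. Likewise, since $|\varphi_n|\le1$, the polynomial $[\eps^j]P_R$ is bounded by $4(2R^{4a})^j$ on $|t|\le R$. Markov's inequality in the variable $t$ then shows that $a_j$ is $C^\infty$ and that each of its derivatives grows at most polynomially. Since $a_j$ decreases faster than any power, so do its derivatives, by Landau's interpolation inequality on unit intervals.

We define
$$
f_j(x):=\frac1{2\pi}\int_\R e^{-itx}a_j(t)\,dt .
$$
By uniqueness of asymptotic expansions, $a_j(-t)=\overline{a_j(t)}$, and $a_j(0)=0$ for $j\ge1$. So the $f_j$ are real Schwartz functions, with $\int f_j=0$ for $j\ge1$. By Lemma~\ref{weak}, $a_0(t)=\E e^{itA}$. By Lemma~\ref{approx}, $f_0,\dots,f_3$ do not depend on $\cN$.

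\subsection{Proof of Theorem~\ref{lattice}}

With $x=m/n^{(p+1)/2}$, we have
$$
n^{(p+1)/2}\,\PP\{L_n=m\}=\frac1{2\pi}\int_{|t|\le\pi n^{(p+1)/2}}e^{-itx}\varphi_n(t)\,dt .
$$
Insert (\ref{key}), and extend the integrals of the $a_j$ to $\R$. On the added range $\eps|t|\ge1$. So the total error is at most
$$
kC_k\,\eps^k\int_\R(1+|t|^k)\,e^{-c|t|^\gamma}dt\le(2k)^{Ck}\eps^k .
$$
\fin

\subsection{Proof of Theorem~\ref{TV}}

We first show that a very small smoothing hardly changes the law of $L_n$. View $L_n$ as a function of the positions $(x_1,\dots,x_n)$. By (\ref{defL}), it is affine with integer coefficients on each cell cut out by the hyperplanes $x_i-x_j\in\{0,1,-1\}$. Let $\mathcal C_0$ be the union of the cells where its gradient vanishes. For $i\ge1$, let $\mathcal C_i$ be the union of the cells where $i$ is the first index with $\partial_iL_n\ne0$.

On $\mathcal C_0$, the value of $L_n$ is an integer in $[0,n^p]$. Each atom of a law is at most the upper limit at infinity of the modulus of its characteristic function. So (\ref{cramer}) gives $\PP(\mathcal C_0)\le Cn^pe^{-cn^{1/3}}$.

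Fix $i\ge1$ and all the coordinates other than $x_i$. Let $V$ be the essential variation, in $x_i$, of the joint density $\prod_j\varrho(x_j-x_{j-1})$, where $x_0=0$. Shifting $x_i$ by $h$ changes this density by at most $C|h|$ in $L^1(\R^n)$. By Fatou's lemma, the integral of $V$ over the other coordinates is at most $C$.

Almost every line parallel to the $i$-th axis meets at most $3n$ cells. On those in $\mathcal C_i$, the slope of $L_n$ is at least one in absolute value. So the image of each such piece under $L_n$ has a density of variation at most $3V$. Sum over the pieces, integrate, and sum over $i$. The law of $L_n$, restricted to the complement of $\mathcal C_0$, has a density of variation at most $Cn^2$.

Fix $k$. Let $\mathcal Z$ be an independent standard normal variable, and put
$$
\widetilde Y_n=Y_n+h\mathcal Z,\qquad h=n^{-k-2-(p+1)/2}.
$$
By the above, the laws of $Y_n$ and $\widetilde Y_n$ are at distance $O(\eps^k)$ in total variation. By (\ref{key}) and (\ref{cramer}),
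$$
\int_\R\Big|\varphi_n(t)e^{-h^2t^2/2}-\sum_{j<k}a_j(t)\eps^j\Big|\,dt=O\big(\eps^k+h^2+h^{-1}e^{-cn^{1/3}}\big)=O(\eps^k).
$$
So the density of $\widetilde Y_n$ is uniformly within $O(\eps^k)$ of $\sum_{j<k}\eps^jf_j$.

The variable $Y_n$ lies in $[0,n^p]$, and the $f_j$ are Schwartz functions. We may therefore replace $\Phi$ by $\Phi\one_{[-n^p,n^p]}$, at a cost $O(\eps^k)$. This proves the theorem with error $O(n^{p(N+1)}\eps^k)$. Apply this result with $k+2p(N+1)$ in place of $k$, and discard the additional terms, which are $O(\eps^k)$.\fin

\subsection{Proof of Theorem~\ref{first}}

Let $\psi(x)=(1-|x|)_+$. In both cases $\psi$ is even, $\int\psi=1$ and $\int x^2\psi=v$. Throughout this proof $z=e^{-u^2}$ and $u\downarrow0$, so that $z/(1-z)^2=u^{-4}+O(1)$.

\medskip\noindent\emph{The mean.} The series in (\ref{mubeta}), with $s=u^2$, equals $\int\psi g_z$. By (\ref{gdec}), this function of $u$ has a simple pole at $0$. Its odd part is
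$$
\frac1{4u}\sum_\pm\nu'(\pm u)\int\psi(x)e^{-\nu(\pm u)x}dx
=\frac{\nu_1+(3\nu_3+v\nu_1^3/2)u^2+O(u^4)}{2u}.
$$
Lagrange inversion gives $3\nu_3=\nu_1^3\big(5\kappa_3^2/(24\sigma^4)-\kappa_4/(8\sigma^2)\big)$. So $\mu$ exists, and
$$
\int\psi g_z=\frac1{\sigma\sqrt2\,u}+\mu-\frac{\sqrt2\,\beta}\sigma\,u+O(u^2).
$$
Formulas (\ref{F}) and (\ref{mj}), with $r=1$, now give (\ref{mean}).

\medskip\noindent\emph{Higher moments.} Fix $r\ge1$, and let $m_{r,j}$ be the coefficients of $\E Y_n^r$ in Lemma~\ref{moments}. We show that
\begin{equation}\label{mr1}
m_{r,1}=r\mu\,\E A^{r-1}.
\end{equation}
In (\ref{F}), the sets $B_\alpha$ are now the edges of a multigraph on $q$ vertices. By (\ref{gdec}), $g_z(x)\le Cu^{-1}e^{-cu|x|}$. If the multigraph has $q'$ components, its integral is therefore $O(u^{2-q-q'})$. This is $O(u^{2-3r})$ when the $r$ pairs are disjoint. Otherwise $q\le2r-1$ and $q'\le r-1$, and the integral is $O(u^{4-3r})$. We neglect terms of the latter order.

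Consider then $r$ disjoint pairs. Let the earlier point of the pair $\alpha$ be at $\xi_\alpha$ and the later one at $\xi_\alpha+y_\alpha$. The offsets $y_\alpha$ are integrated independently against $\psi$. Let
$$
g^0(x)=\frac{\nu_1}{2u}\,e^{-\nu_1u|x|}
$$
be the Green function of $\W$ with killing rate $u^2$.

For a link between two different pairs we use the following consequence of (\ref{gdec}), valid uniformly in $\xi$ and $|y|\le2$:
\begin{equation}\label{link}
g_z(\xi+y)=g^0(\xi)\Big[1+\Big(\frac{2\nu_2}{\nu_1}u\sgn\xi-\nu_2u^2\xi\Big)-\nu_1uy\sgn\xi\Big]
+O\big(e^{-\eta|\xi|}+ue^{-cu|\xi|}\big).
\end{equation}
For a link joining the two points of one pair we use $g_z(y)=g^0(0)+\rho(y)+O(u)$ for $|y|\le1$. Here $\rho$ is bounded, and $\int\psi\rho=\mu$.

Multiply these expansions out. Each correction to a factor $g^0$ gains a power of $u$, so products of two corrections are negligible. The error $ue^{-cu|\xi|}$ gains $u^2$. So does the error $e^{-\eta|\xi|}$, which also removes one integration of length $1/u$. The terms linear in an offset vanish, because $\psi$ is even. The terms containing the inner parenthesis of (\ref{link}) vanish too, because they are odd under $(\xi_\alpha)\mapsto(-\xi_\alpha)$.

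In case (L), the remaining sums over the $\xi_\alpha$ may be replaced by integrals, with a negligible error. To see this, write each integration variable as an integer plus a uniform offset in $I$, and repeat the same argument with $g^0$ in place of $g_z$.

We are left with the products of the $g^0$, and with the same products in which one link inside a pair is replaced by $\mu$. In the latter, that pair acts as a single point. By Kac's moment formula it contributes a factor $\int l(x,t)\,dx=t$ instead of $A(t)$. Summing over all arrangements of the pairs, we get
$$
F(u^2)=\int_0^\infty e^{-u^2t}\Big(\E A(t)^r+r\mu t\,\E A(t)^{r-1}\Big)dt+O(u^{-3r}).
$$
Since $A(t)$ has the law of $t^{3/2}A$, formula (\ref{mj}) gives (\ref{mr1}).

\medskip\noindent\emph{Conclusion.} For $p=2$, Lemma~\ref{tails} and Jensen's inequality give $\E Y_n^r\le(Cr)^{r/2}$. Together with Lemma~\ref{moments}, this shows that Lemma~\ref{markov} also applies to $u_n=\varphi_n(t)$ with the polynomials
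$$
1+\sum_{1\le r<R^3}\frac{(it)^r}{r!}\sum_{j<2R^3}m_{r,j}\,\eps^j ,
$$
for suitable $a$ and $R_0$. By uniqueness of the expansion and (\ref{mr1}),
$$
a_1(t)=\sum_{r\ge1}\frac{(it)^r}{r!}\,r\mu\,\E A^{r-1}=i\mu t\,a_0(t).
$$
That is, $f_1=-\mu f_0'$.\fin

\subsection{Proof of Corollary~\ref{rates}}

We first show that, uniformly in $x$,
\begin{equation}\label{df}
\PP\{Y_n\le x\}=\PP\{A\le x\}-\mu\eps f_0(x)+\eps^2\int_{-\infty}^xf_2+O\Big(\frac{\eps^3}{(1+|x|)^2}\Big).
\end{equation}
Since $\int f_j=0$ for $j\ge1$, it is enough to treat the right tail when $x\ge0$ and the left tail when $x<0$. In case (D), use Theorem~\ref{TV} with $N=2$. In case (L), sum the expansion of Theorem~\ref{lattice}, with $k$ large, over the lattice points of this tail that lie in $[-n,n]$. Outside this interval $Y_n$ has no mass and the $f_j$ are negligible. The resulting Riemann sums of Schwartz functions have mesh $\eps^3$, which gives (\ref{df}).

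Replacing $x$ by $x+\mu\eps$ and expanding, we obtain
\begin{equation}\label{dfZ}
\PP\{Z_n\le x\}=\PP\{A\le x\}+\eps^2G(x)+O\Big(\frac{\eps^3}{(1+|x|)^2}\Big).
\end{equation}
The smallest mean distance between two real variables with given laws is the $L^1$ distance between their distribution functions. Any coupling of $L_n$ and $A(n)$ extends to a coupling of the walk and $\W$. So the first four formulas follow from (\ref{df}) and (\ref{dfZ}).

In case (D), Theorem~\ref{TV} shows that the law of $Z_n$ is within $O(\eps^3)$ of $(f_0+\eps^2G')\,dx$ in total variation. The fifth formula follows by maximal coupling. Finally, integrating (\ref{dfZ}) gives $\E Z_n=\E A-\eps^2\int G+O(\eps^3)$. Comparison with (\ref{mean}) yields the value of $\int G$.\fin

\subsection{Proof of Corollary~\ref{iep}}

Here $\kappa_3=0$, $\kappa_4=-1/120$ and $v=1/6$. So $\beta=-23/20$, and $|\int G|=\frac{23}5\sqrt{6/\pi}$.

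The Fourier transform of $(1-|x|)_+$ is $\chi^2$. Hence the expression whose limit defines $\mu$ equals
$$
\frac1{2\pi}\int_\R\Big(\frac{\chi(\xi)^3}{e^s-\chi(\xi)}-\frac1{s+\xi^2/24}\Big)d\xi .
$$
Since $\chi(\xi)=1-\xi^2/24+O(\xi^4)$, the integrand is $O(1/(1+\xi^2))$, uniformly in $s\in(0,1]$. Dominated convergence gives the stated formula for $\mu$.

It remains to check the sign. For $0<|\xi|<2\pi$, the power series of $y/\sin y$ has positive coefficients, so $1/\chi(\xi)>1+\xi^2/24$. Hence $\chi^3/(1-\chi)<24/\xi^2$ on this range. For $|\xi|\ge2\pi$, the same inequality follows from $|\chi(\xi)|\le2/|\xi|\le1/\pi$. Thus $\mu<0$. Corollary~\ref{rates} completes the proof, with $K_1=\|G\|_1$ and $K_2=\frac12\|G'\|_1$.\fin

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alvarez-Andrade, S., Bouzebda, S. and Lachal, A. (2015). Some asymptotic results for the integrated empirical process with applications to statistical tests. arXiv:1505.07345.
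\item Bass, R. F. and Khoshnevisan, D. (1993). Rates of convergence to Brownian local time. \emph{Stochastic Process. Appl.} \textbf{47}, 197--213.
\item Bass, R. F. and Rosen, J. (2005). An almost sure invariance principle for renormalized intersection local times. \emph{Electron. J. Probab.} \textbf{10}, 124--164.
\item Borodin, A. N. (1981). On the asymptotic behavior of local times of recurrent random walks with finite variance. \emph{Theory Probab. Appl.} \textbf{26}, 758--772.
\item Castell, F., Guillotin-Plantard, N., P\`ene, F. and Schapira, B. (2011). A local limit theorem for random walks in random scenery and on randomly oriented lattices. \emph{Ann. Probab.} \textbf{39}, 2079--2118.
\item Chen, C.-F., Garza-Vargas, J., Tropp, J. A. and van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.
\item Chen, X. (2010). \emph{Random Walk Intersections: Large Deviations and Related Topics}. American Mathematical Society, Providence.
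\item Deligiannidis, G. and Utev, S. (2015). Optimal bounds for self-intersection local times. arXiv:1505.07956.
\item Flajolet, P. and Odlyzko, A. (1990). Singularity analysis of generating functions. \emph{SIAM J. Discrete Math.} \textbf{3}, 216--240.
\item G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{50}, 333--355.
\item Henze, N. and Nikitin, Ya. Yu. (2002). Watson-type goodness-of-fit tests based on the integrated empirical process. \emph{Math. Methods Statist.} \textbf{11}, 183--202.
\item Hu, Y. and Khoshnevisan, D. (2010). Strong approximations in a charged-polymer model. \emph{Period. Math. Hungar.} \textbf{61}, 213--224.
\item Kesten, H. and Spitzer, F. (1979). A limit theorem related to a new class of self similar processes. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{50}, 5--25.
\item Magee, M., Puder, D. and van Handel, R. (2025). Strong convergence of uniformly random permutation representations of surface groups. arXiv:2504.08988.
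\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer, Berlin.
\end{list}

\end{document}
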